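\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exam}{Example}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent #1. }{\hfill$\Box$\par\smallskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Diag}{{\rm Diag}}
\newcommand{\uw}{\underline{w}}
\newcommand{\ow}{\overline{w}}

\begin{document}

\title{Local Optimizers of the Double Well Potential Function\\ via Lines and Circles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xia, Sheu, Fang and Xing proved that a nonsingular double well potential
function has at most one local non-global minimizer and at most one local
maximizer, and that the maximizer has smaller norm than every local minimizer.
We derive these facts by counting zeros in one variable. The derivative of the
function has at most three zeros along a line and, unless it vanishes
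identically, at most four along a circle. Since any three points lie on a line
or a circle, the local non-global minimizer is unique. The same count shows that
the Hessian is definite at both kinds of optimizers. The necessary and
sufficient conditions in terms of the secular function then follow by completing
squares.
\end{abstract}

{\bf Keywords}: Double well potential, Local non-global minimizer, Local
maximizer, Secular function, Trust-region subproblem.

\section{Introduction}

The double well potential problem (DWP) of \cite{I,II} is
\begin{equation}\label{dwp}
\min_{x\in\R^n}\ \frac12\left(\frac12\|Bx-c\|^2-d\right)^2+\frac12x^TAx-f^Tx,
\end{equation}
with $A\in\R^{n\times n}$ symmetric, $B\in\R^{m\times n}$, $c\in\R^m$, $d\in\R$
and $f\in\R^n$. It is called nonsingular if $B^TB$ is positive definite. In that
case, choose $P$ with $P^TB^TBP=I$ and $P^TAP=D=\Diag(\alpha_1,\ldots,\alpha_n)$,
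$\alpha_1\le\ldots\le\alpha_n$. Up to an additive constant, the substitution
$x=Pw+(B^TB)^{-1}B^Tc$ turns the objective into
\begin{equation}\label{g}
g(w)=\frac12\left(\frac12\|w\|^2-\nu\right)^2+\frac12w^TDw-\psi^Tw
\end{equation}
for some $\nu\in\R$ and $\psi\in\R^n$. Put
\[
q_i(t)=\frac t2-\nu+\alpha_i,\qquad Q(t)=\Diag(q_1(t),\ldots,q_n(t)),
\]
so that
\begin{equation}\label{der}
\nabla g(w)=Q(\|w\|^2)w-\psi,\qquad \nabla^2g(w)=Q(\|w\|^2)+ww^T.
\end{equation}
Wherever $Q(t)$ is nonsingular, define the vector $w(t)$ and the secular function
$h(t)$ by
\[
w(t)=Q(t)^{-1}\psi,\qquad
h(t)=\|w(t)\|^2-t=\sum_{i=1}^n\frac{4\psi_i^2}{(t-2\nu+2\alpha_i)^2}-t .
\]

When $g$ models an energy, its higher wells and its peaks matter as well as its
lowest point. Xia, Sheu, Fang and Xing described all of them. The following
statement collects Theorems 1--6 of \cite{II}.

\begin{thm}\label{main}
For every $n\ge1$ and all $D$, $\nu$, $\psi$, the function (\ref{g}) has the
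following properties.
\begin{itemize}
\item[(a)] It has at most one local non-global minimizer.
\item[(b)] It has at most one local maximizer.
\item[(c)] If $\ow$ is a local maximizer, then $\|\ow\|<\|w\|$ for every local
minimizer $w$.
\item[(d)] The global minimizers are the critical points $w$ with
$\|w\|^2\ge2\nu-2\alpha_1$.
\item[(e)] The local non-global minimizers are the points $w(t)$ with
\[
\max\{2\nu-2\alpha_2,0\}<t<2\nu-2\alpha_1,\qquad h(t)=0,\qquad h'(t)>0,
\]
where $\alpha_2=+\infty$ if $n=1$.
\item[(f)] The local maximizers are the points $w(t)$ with
\[
0\le t<2\nu-2\alpha_n,\qquad h(t)=0,\qquad h'(t)<0 .
\]
\end{itemize}
\end{thm}

The model for (a) is the theorem of Mart\'{\i}nez \cite{Mar} that the
trust-region subproblem (TRS), the minimization of a quadratic function over a
ball or a sphere, has at most one local non-global minimizer. The proof in
\cite{II} follows his plan. It places $\|w\|^2$ between two consecutive poles of
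$h$, using a fourth-order expansion to exclude an endpoint. It then obtains the
sign of $h'$ from a determinant and concludes by the convexity of $h$. A
third-order expansion makes the sign strict, and the maximizer requires a further
case analysis. Hsia, Sheu and Yuan \cite{HSY} carried the plan over to minimizers
of $p$-regularized subproblems, of which (\ref{g}) is the case $p=4$. Wang and
Xia \cite{WX} proved that the second order sufficient condition holds at the
local non-global minimizer of (TRS). More general problems are treated in
\cite{SXL,AZY}. In these works too, minimizers are counted through a secular
function.

We count them directly. Two local minimizers with different values, together
with the maxima between them, use up all the zeros that the derivative of $g$ can
have along a line or circle through both. This leaves no room for a third
minimizer or for a multiple zero. For the maximizer, lines suffice. Thus (a)--(c)
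and the definiteness of the Hessians are proved without eigenvalues,
determinants, secular functions or higher order optimality tests. Once
definiteness is known, (e) and (f) are a matter of linear algebra.

Lines and plane curves have been used in this subject before. In \cite{II},
degenerate cases are excluded by Taylor expansion along a particular circular arc
or line. Ai, Zhang and Yuan \cite[Lemmas 2.4, 2.5 and 2.12]{AZY} use a line
through two feasible points to exclude degenerate constraints, and a plane
section of the constraint to construct a local descent curve. Reduction to a low
dimensional section is also familiar from proofs of the Toeplitz--Hausdorff
theorem. What we have not found in earlier work is the count of zeros on a whole
circle through two minimizers. Our proof of (d) is a condensed form of the one in
\cite{II}, and Lemma \ref{lem:inertia} is an instance of Haynsworth's inertia
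formula \cite{Hay}. Both are proved here for completeness.

Section 2 treats the local non-global minimizer, Section 3 the global minimizers
and Section 4 the local maximizer. Section 5 contains an example and Section 6
concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm and $e_i$ is the $i$th column of
the identity matrix $I$. For a symmetric matrix $M$, the relations $M\succ0$,
$M\succeq0$ and $M\prec0$ mean that $M$ is positive definite, positive
semidefinite and negative definite, respectively. Diagonal and block diagonal
matrices are written with $\Diag$. Local optimizers are not assumed to be strict.

\section{Characterization of local non-global minimizer}

We first restrict $g$ to a line or a circle $\gamma$ in $\R^n$, and write
$\phi(s)=g(\gamma(s))$.

A line can be written as $\gamma(s)=p+su$ with $\|u\|=1$ and $p^Tu=0$. Then
\begin{equation}\label{line}
\|\gamma(s)\|^2=\|p\|^2+s^2,\qquad \phi(s)=\frac18s^4+a_2s^2+a_1s+a_0
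\end{equation}
for some constants $a_i$. Hence $\phi'$ has at most \emph{three} zeros, counted
with multiplicity.

A circle can be written as $\gamma(s)=p+r(u\cos s+v\sin s)$ with $r>0$, $u$ and
$v$ orthonormal, and $s$ taken modulo $2\pi$. Here
\[
\|\gamma(s)\|^2=\|p\|^2+r^2+2r\,p^T(u\cos s+v\sin s)
\]
is affine in $(\cos s,\sin s)$. Therefore, although $g$ is quartic, $\phi$ is a
trigonometric polynomial of degree at most two. If $\phi$ is not constant, then
$e^{2is}\phi'(s)$ is a nonzero polynomial of degree at most four in $e^{is}$.
Hence $\phi'$ has at most \emph{four} zeros, counted with multiplicity.

Below, a point of $\gamma$ is identified with its parameter.

\begin{lem}\label{lem:count}
Let a line or circle pass through local minimizers $x$ and $y$ of $g$ with
$g(x)\ne g(y)$. Then $\phi''>0$ at $x$ and $y$, and $\phi''<0$ at every other
zero of $\phi'$.
\end{lem}
\begin{pf}
The points $x$ and $y$ bound one segment of the line, or two arcs of the circle.
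As the endpoints are local minimizers, $\phi$ attains its maximum over each such
piece at an interior point. Together with $x$ and $y$, these maximizers give
three distinct zeros of $\phi'$ on the line, or four on the circle. Since $\phi$
is not constant, there are no other zeros and all of them are simple. So $\phi''$
is positive at the minimizers and negative at the maximizers.
\end{pf}

The next result contains Theorem \ref{main}(a).

\begin{thm}\label{thm:min}
If $g$ has a local non-global minimizer $\uw$, then it has exactly one other
local minimizer, which is global. Moreover, $\nabla^2g(\uw)\succ0$.
\end{thm}
\begin{pf}
Since $g(w)\to+\infty$ as $\|w\|\to\infty$, there is a global minimizer $w^*$,
and $g(w^*)<g(\uw)$. Let $z$ be any third critical point. On the line or circle
through $\uw$, $w^*$ and $z$, Lemma \ref{lem:count} gives $\phi''<0$ at $z$.
Hence $z$ is not a local minimizer.

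Given $u\ne0$, take the line or circle through $\uw$ and $w^*$ that is tangent to
$u$ at $\uw$. (It is a line if $u$ is parallel to $w^*-\uw$, and otherwise a
circle in the plane $\uw+{\rm span}\{u,w^*-\uw\}$.) Since $\nabla g(\uw)=0$, the
chain rule shows that $\phi''$ at $\uw$ is a positive multiple of
$u^T\nabla^2g(\uw)u$. By Lemma \ref{lem:count}, this number is positive.
\end{pf}

To express the definiteness of the Hessian in terms of $h$, we use the following
lemma. It serves for the maximizer as well.

\begin{lem}\label{lem:inertia}
Let $Q=Q(t)$ be nonsingular. A vector $w$ is a critical point of $g$ with
$\|w\|^2=t$ if and only if $w=w(t)$ and $h(t)=0$. In that case the matrices
\[
\Diag\left(\nabla^2g(w),\,-1\right)\quad\mbox{and}\quad\Diag\left(Q,\,h'(t)\right)
\]
have the same numbers of positive, negative and zero eigenvalues.
\end{lem}
\begin{pf}
The first claim is immediate from (\ref{der}). Next,
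$h'(t)=-\psi^TQ^{-3}\psi-1=-w^TQ^{-1}w-1$. Completing the square in
$u^TQu+2s\,w^Tu-s^2$, first in $s\in\R$ and then in $u\in\R^n$, gives
\[
u^T\nabla^2g(w)u-(s-w^Tu)^2=(u+sQ^{-1}w)^TQ(u+sQ^{-1}w)+h'(t)s^2 .
\]
The two matrices are therefore congruent, and Sylvester's law of inertia applies.
\end{pf}

We can now prove (e). The argument uses (d), whose proof in Section 3 is
independent of the present section.

\begin{pf}[Proof of Theorem \ref{main}(e)]
The interval in (e) is $J=\{t>0:\ q_1(t)<0<q_2(t)\}$, with $q_2=+\infty$ if
$n=1$. For $t\in J$, the matrix $Q(t)$ has one negative and $n-1$ positive
eigenvalues. By Lemma \ref{lem:inertia}, at any root $t\in J$ of $h$,
\begin{equation}\label{equiv}
\nabla^2g(w(t))\succ0\quad\Longleftrightarrow\quad h'(t)>0 .
\end{equation}
So a root $t\in J$ with $h'(t)>0$ gives a local minimizer $w(t)$, and by (d) it
is not global.

Conversely, let $\uw$ be a local non-global minimizer and $t=\|\uw\|^2$. Then
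$q_1(t)<0$ by (d), while $Q(t)+\uw\,\uw^T\succ0$ by Theorem \ref{thm:min}. Hence
$\uw\ne0$. If $n\ge2$, a unit vector $u\in{\rm span}\{e_1,e_2\}$ orthogonal to
$\uw$ gives $q_2(t)\ge u^TQ(t)u>0$. Thus $t\in J$. Lemma \ref{lem:inertia} now
gives $\uw=w(t)$ and $h(t)=0$, and (\ref{equiv}) gives $h'(t)>0$.
\end{pf}

We remark that the same circles explain two other known results. First, the
point $z$ in the proof of Theorem \ref{thm:min} maximizes $g$ over a segment or
arc that ends at the strict local minimizer $\uw$, so $g(z)>g(\uw)$. Thus
$g(\uw)$ is the second smallest critical value, as Wang, Song and Xia \cite{WSX}
proved for $p$-regularized subproblems. Second, any three distinct points of a
sphere lie on a circle contained in that sphere, and a quadratic function
restricts to a trigonometric polynomial of degree at most two on this circle. The
count in Lemma \ref{lem:count} therefore also proves the uniqueness theorem of
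Mart\'{\i}nez \cite{Mar} on the sphere.

\section{Characterization of global minimizer}

The identity and the reflection used here come from Lemmas 3 and 4 of \cite{II}.
They parallel the classical argument for (TRS); see \cite{Sor}.

\begin{pf}[Proof of Theorem \ref{main}(d)]
Every global minimizer is critical. Let $w$ be a critical point and $t=\|w\|^2$.
Expanding (\ref{g}) shows that $g(z)$ differs by a constant from
$\frac18(\|z\|^2-t)^2+\frac12z^TQ(t)z-\psi^Tz$. Since $\psi=Q(t)w$, we obtain
\begin{equation}\label{id}
g(z)-g(w)=\frac18\left(\|z\|^2-t\right)^2+\frac12(z-w)^TQ(t)(z-w),\qquad z\in\R^n.
\end{equation}
If $q_1(t)\ge0$, then $Q(t)\succeq0$, so $w$ is a global minimizer.

Conversely, let $w$ be a global minimizer. If $w_1\ne0$, then (\ref{id}) with
$z=w-2w_1e_1$ gives $2w_1^2q_1(t)\ge0$. If $w_1=0$, then
$q_1(t)=e_1^T\nabla^2g(w)e_1\ge0$. In both cases $q_1(t)\ge0$, that is,
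$t\ge2\nu-2\alpha_1$.
\end{pf}

The restrictions on the data and the sign rule in \cite[Corollaries 1 and 2]{II}
follow at once.

\begin{cor}
Let $\uw$ be a local non-global minimizer and $w^*$ the global minimizer. Then
$\alpha_1<\min\{\alpha_2,\nu\}$ and $\psi_1\uw_1<0<\psi_1w_1^*$.
\end{cor}
\begin{pf}
The first claim says that $J$ is nonempty. With $t=\|\uw\|^2$, we have
$\uw_1^2>-q_1(t)>0$, so $\psi_1\uw_1=q_1(t)\uw_1^2<0$. Finally,
$q_1(\|w^*\|^2)w_1^*=\psi_1\ne0$ and $q_1(\|w^*\|^2)\ge0$ give $\psi_1w_1^*>0$.
\end{pf}

\section{Characterization of local maximizer}

For the maximizer we need only the restriction (\ref{line}) to lines.

\begin{thm}\label{thm:max}
Let $\ow$ be a local maximizer of $g$. Then $\nabla^2g(\ow)\prec0$. If $z$ is any
other critical point, then $z$ is not a local maximizer and $\|z\|>\|\ow\|$.
\end{thm}
\begin{pf}
Take any line through $\ow$. The quartic $\phi$ has a local maximum at $\ow$ and
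tends to $+\infty$ in both directions, so it has a local minimizer on each side
of $\ow$. These three points are all the zeros of the cubic $\phi'$, and they are
simple. Hence $\phi''<0$ at $\ow$ and $\phi''>0$ at the other two zeros. As the
line is arbitrary, $\nabla^2g(\ow)\prec0$.

Now take the line through $\ow$ and $z$. Then $\phi''>0$ at $z$, so $z$ is not a
local maximizer. By (\ref{line}), $\phi''(s)-\frac32\|\gamma(s)\|^2$ is constant
along the line. Since $\phi''$ is larger at $z$ than at $\ow$, so is the norm.
\end{pf}

This proves Theorem \ref{main}(b). It also proves (c), because a local minimizer
is a critical point and cannot equal $\ow$, where the Hessian is negative
definite. Only (f) remains.

\begin{pf}[Proof of Theorem \ref{main}(f)]
The interval in (f) is $K=\{t\ge0:\ Q(t)\prec0\}$. By Theorem \ref{thm:max}, the
local maximizers are exactly the critical points $w$ with $\nabla^2g(w)\prec0$.
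Any such point has $Q(\|w\|^2)=\nabla^2g(w)-ww^T\prec0$, so $\|w\|^2\in K$. By
Lemma \ref{lem:inertia}, the critical points with $\|w\|^2\in K$ are the points
$w(t)$ with $t\in K$ and $h(t)=0$, and at these points $\nabla^2g(w(t))\prec0$ if
and only if $h'(t)<0$.
\end{pf}

\section{Computational example}

Parts (d)--(f) are the conditions on which the three algorithms of
\cite[Section 5]{II} rest. The following instance can be solved by hand. It
attains the bounds in (a) and (b) simultaneously.

\begin{exam}
Let $n=2$, $\nu=7/2$, $D=\Diag(0,2)$ and $\psi=(3,0)^T$.
\end{exam}
Here $J=(3,7)$, $K=[0,3)$, and $h(t)=36/(t-7)^2-t$ has the roots $9$, $4$ and
$1$, with $h'(4)=5/3$ and $h'(1)=-2/3$. They give the global minimizer $(3,0)^T$,
the local non-global minimizer $(-2,0)^T$ and the local maximizer $(-1,0)^T$. The
remaining critical points are the saddle points $(-3/2,\pm\sqrt3/2)^T$. As
Theorem \ref{thm:max} asserts, the maximizer has the smallest norm of all five.

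\section{Conclusions}

We have proved the full characterization in \cite{II} of the local optimizers of
a nonsingular double well potential function. Uniqueness, nondegeneracy and the
comparison of norms come from counting the zeros of a cubic on a line and of a
trigonometric polynomial of degree two on a circle. The secular function is
needed only to locate the optimizers, and its convexity is never used. The count
depends on the objective being quadratic in $(w,\|w\|^2)$, so it does not replace
the analysis of \cite{HSY} for regularization powers other than four.

\end{document}
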